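# Chamfer-Linkage HAC in Subquadratic Time in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Chamfer-linkage is a recently introduced rule for Hierarchical Agglomerative Clustering (HAC) that merges a cluster into the one that best represents its points. The fastest known exact algorithm, due to Gowda et al., takes $O(n^2)$ time and space. No better bound was known even in the plane.

We give an exact algorithm for Euclidean space of any fixed dimension $d$. For every $\varepsilon>0$, it uses $O(n^{2-1/d+\varepsilon})$ space and $O(n^{2-1/d+\varepsilon}\log^{1/d}(2\Delta))$ expected time, where $\Delta$ is the spread of the input. We also show that, for $d\ge3$, an exponent below $2-2/d$ would refute the Orthogonal Vectors hypothesis, even for polynomial spread. Under this hypothesis, the optimal exponent on such inputs is therefore $2-\Theta(1/d)$. The algorithm rests on a packing theorem for the clusters that Chamfer-linkage can produce.

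## 1 Introduction

Hierarchical Agglomerative Clustering builds a tree over a point set by starting from singletons and repeatedly joining the two closest clusters. Gowda et al. [1] proposed measuring closeness by the Chamfer distance
$$\mathtt{Ch}(A,B)=\sum_{a\in A}\min_{b\in B}\|a-b\|,$$
and found that it gives better clusterings than the classical linkages on many benchmarks. Their main theorem computes the hierarchy in $O(n^2)$ time and space. They can also reduce the space to $O(n^2/t)$, but the time then grows to $O(n^2t)$.

Their evidence that quadratic time is optimal comes from the hardness of closest-pair problems in high dimension. In fixed dimension the closest pair is easy to find, which leaves the following question:

> ***Can Chamfer-linkage HAC be computed exactly in subquadratic time and space when the dimension is fixed?***

Low-dimensional algorithms for other linkages [2] rely on each cluster having few close competitors. This fails for Chamfer-linkage. Its clusters can be long and thin, and polynomially many of them can pass through the same region.

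**Theoretical Results.** We show that this crowding has a limit. A ball meets at most about $n^{1-1/d}$ clusters whose diameter exceeds its radius. This is the number of parallel lines in an $n$-point grid. We then give each point a radius, based on the density of its own cluster, outside which no other cluster currently matters. The packing bound implies that only about $n^{2-1/d}$ point-to-cluster distances fall within these radii, and we run HAC on this sparse table.

Our contributions are as follows.

- We give an exact algorithm with $O(n^{2-1/d+\varepsilon})$ space on all inputs, and the same bound on expected time whenever $\log\Delta=n^{o(1)}$ (Theorem 1). This improves both bounds of [1, Theorem 1] in every fixed dimension. The exponent is $1+\varepsilon$ on the line and $3/2+\varepsilon$ in the plane. The time remains truly subquadratic as long as $\log\Delta\le n^{1-\Omega(1)}$.
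- We obtain the same bounds for symmetric Chamfer-linkage (Theorem 2), for which [1] gives $O(n^2\log n)$ time.
- We prove a conditional lower bound of $2-2/d$ on the exponent (Theorem 3), so the restriction on the dimension cannot be dropped.
- We show that, for exponential spread and $d\ge2$, reporting the exact merge costs requires $\Omega(n^2/\log n)$ operations (Theorem 4). Some restriction on the spread is thus also necessary for this task.

## 2 Preliminaries

**Hierarchical Agglomerative Clustering.** The input is a set $P$ of $n\ge2$ distinct points in $\mathbb R^d$, with $d$ constant. Its *spread* $\Delta$ is the ratio of the largest to the smallest pairwise distance.

Initially the *active* clusters are the singletons. Each step picks an ordered pair of distinct active clusters minimizing a linkage function $\mathcal L$ and replaces them by their union. The minimum value is the *cost* of the merge, and the tree of merges is the *dendrogram*. Ties are broken arbitrarily. Our algorithm outputs one valid run with its costs, and our lower bounds hold however ties are broken.

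We use the real RAM with arithmetic operations, comparisons and square roots. Logarithms are base 2. We write $f\lesssim g$ if $f=O(n^\varepsilon g)$ for an arbitrarily small fixed $\varepsilon>0$. Hidden constants depend on $d$ and $\varepsilon$.

**Chamfer distance.** Let $\operatorname{dist}(p,B)=\min_{b\in B}\|p-b\|$. The linkage $\mathcal L$ is either $\mathtt{Ch}$ or its symmetric version $\mathtt{Ch}_S(A,B)=\mathtt{Ch}(A,B)+\mathtt{Ch}(B,A)$. As in [1], our updates are based on two identities for disjoint $A$ and $B$:
$$\operatorname{dist}(p,A\cup B)=\min\{\operatorname{dist}(p,A),\operatorname{dist}(p,B)\},\tag{1}$$
$$\mathtt{Ch}(A\cup B,C)=\mathtt{Ch}(A,C)+\mathtt{Ch}(B,C).\tag{2}$$

**Geometric tools.** The algorithm uses two published results.

- *Nearest neighbors* (Clarkson [3]). A set of $g$ points can be preprocessed in $O(g^{\lceil d/2\rceil(1+\varepsilon)})$ expected time and space so that exact nearest-neighbor queries take $O(\log g)$ time.
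- *Spanners* (Callahan and Kosaraju [4]). In $O(n\log n)$ time one can build a graph on $P$ with $O(n)$ edges in which any two points $p,q$ are joined by a path of length at most $2\|p-q\|$.

## 3 Packing Properties of Chamfer-linkage

We first count clusters that lie entirely in a small ball.

**Observation 1.** *Suppose all pairs of active clusters have linkage at least $w>0$. Then a ball of radius $O(w/k)$ contains $O(1)$ active clusters with at most $k$ points.*

To see this, cover the ball with $O(1)$ cubes of diameter less than $w/(2k)$. Two such clusters that meet exactly the same cubes would satisfy $\mathtt{Ch}(A,B)+\mathtt{Ch}(B,A)<w$. There are only $O(1)$ sets of cubes.

To count clusters that merely pass through a ball, we examine how they were formed. Consider a merge of $S$ and $T$ with $|S|\le|T|$, and call $S$ its *smaller side*. The *link* of the merge is a shortest segment between $S$ and $T$. If the link has length $\ell$, then
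$$\text{cost of the merge}\ \ge\ |S|\,\ell,\tag{3}$$
because the Chamfer sum in either direction has at least $|S|$ terms, each at least $\ell$. The links inside a cluster form a spanning tree of it.

Fix a constant $\eta\in(0,1]$, used only in the analysis, and let $\alpha=\log(1+\eta)\le1$. A link is *long* if $\ell>\eta\operatorname{diam}(S)$. Let $W(X)$ be the total length of the long links inside a cluster $X$. The next two lemmas show that long links account for the diameter of a cluster, and that they are sparse.

**Lemma 1.** *Every cluster $X$ of the dendrogram satisfies $\operatorname{diam}(X)\le|X|^\alpha W(X)$.*

*Proof.* This is clear for singletons. Let $X=S\cup T$, with smaller side $S$ and link length $\ell$. Put $\ell'=\ell$ if the link is long, and $\ell'=0$ otherwise. Then
$$\operatorname{diam}(X)\le\operatorname{diam}(T)+\operatorname{diam}(S)+\ell\le\operatorname{diam}(T)+(1+\eta)\operatorname{diam}(S)+\ell'.$$
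We have $(1+\eta)|S|^\alpha=(2|S|)^\alpha\le|X|^\alpha$. By induction, the right-hand side is at most $|X|^\alpha(W(T)+W(S)+\ell')=|X|^\alpha W(X)$. ∎

**Lemma 2.** *Any $N\ge1$ long links contained in a ball of radius $D$ have total length $O_\eta(DN^{1-1/d}\log^2n)$.*

*Proof.* Fix $\ell>0$, an integer $j\ge0$, and a ball of radius $\ell$. Consider the merges such that

- the link is long, has length in $[\ell,2\ell)$, and has its smaller-side endpoint in this ball; and
- the smaller side has size in $[2^j,2^{j+1})$.

We claim that there are $O_\eta(1)$ such merges.

Their smaller sides are pairwise disjoint. Indeed, if $S\subsetneq S'$, then $S'$ contains the parent of $S$, so $|S'|\ge2|S|\ge2^{j+1}$. Each smaller side has diameter less than $2\ell/\eta$, so all of them lie in a ball of radius $\ell+2\ell/\eta$.

Look at the moment just before the earliest of these merges. By (3), all pairs of active clusters have linkage at least $2^j\ell$. Each smaller side is active now or will be later, so it contains a currently active cluster. These clusters are distinct and have fewer than $2^{j+1}$ points. Observation 1, with $w=2^j\ell$ and $k=2^{j+1}$, proves the claim.

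For $\ell\le2D$, a ball of radius $D$ is covered by $O((D/\ell)^d)$ balls of radius $\ell$. Sum the claim over these balls, over $j$, and over the scales $\ell,2\ell,4\ell,\dots$ up to $2D$. This shows that the ball contains $O_\eta((D/\ell)^d\log n)$ long links of length at least $\ell$. Hence its $i$-th longest long link has length $O_\eta(D((\log n)/i)^{1/d})$. Finally,
$$\sum_{i\le N}i^{-1/d}\le N^{1-1/d}\sum_{i\le N}1/i=O(N^{1-1/d}\log n).\qquad∎$$

Together these give the packing bound.

**Lemma 3.** *Suppose every merge so far had cost less than $\Lambda$. Let $m$ be the number of links so far of length at least $\Lambda/(4n^3)$, and let $R\ge\Lambda/(2n)$. Then a ball of radius $O(R)$ meets $\lesssim(1+m)^{1-1/d}$ active clusters of diameter at least $R$.*

*Proof.* By (3), all links are shorter than $\Lambda$, so all cluster diameters are less than $n\Lambda$. The clusters in question therefore fall into $O(\log n)$ classes, each with diameters in a range $[D,2D)$ where $D\ge R$.

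Consider a class of $k$ clusters. They all lie in one ball of radius $O(D)$. By Lemma 1, each contains long links of total length at least $D/n^\alpha$. Links shorter than $D/(2n^2)$ contribute at most $D/(2n)\le D/(2n^\alpha)$ to this total.

Thus the remaining long links, over all $k$ clusters, have total length at least $kD/(2n^\alpha)$. There are at most $m$ of them, because $D/(2n^2)\ge\Lambda/(4n^3)$. Lemma 2 gives
$$k=O_\eta\big(n^\alpha(1+m)^{1-1/d}\log^2n\big).$$
Since $\alpha\to0$ as $\eta\to0$, the lemma follows. ∎

## 4 Subquadratic Time Algorithm

The algorithm works in phases. Each phase builds a sparse table of exact point-to-cluster distances, and then merges using only that table.

**Point-to-cluster distances.** We first make individual table values cheap to obtain. The construction combines the logarithmic method [5] with the idea from [1, Section 4] of storing distance vectors only for large clusters.

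**Lemma 4.** *Under any sequence of merges, we can answer queries for $\operatorname{dist}(p,B)$, with $p\in P$ and $B$ active, in $O(\log^2n)$ time each. The total expected maintenance time and the space are $\lesssim n^{2-1/d}$.*

*Proof.* Let $M$ be the power of two in $[n^{1/d},2n^{1/d})$. Partition each cluster into *full* groups of size $M$ and *partial* groups whose sizes are distinct powers of two below $M$. After a merge, repeatedly unite partial groups of equal size in the new cluster.

Every group gets a nearest-neighbor structure. The groups of size $g$ ever created are disjoint, so the total cost of these structures is
$$\sum_{g=1,2,4,\dots,M}\frac ng\cdot O\big(g^{\lceil d/2\rceil(1+\varepsilon)}\big)\lesssim nM^{d-1}=O(n^{2-1/d}).$$

When a full group is created, query it with all $n$ points to obtain a vector of distances. A cluster containing full groups stores the coordinatewise minimum of their vectors. At most $n/M$ vectors are created, and combining two vectors destroys one. The vectors thus cost $O((n^2/M)\log n)$ in total.

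To answer a query, read one coordinate of $B$'s vector, if it has one, and search its $O(\log n)$ partial groups. ∎

**Phases.** Build the spanner once, and let $\Lambda_0=0$. At the start of phase $i$, let $g_i$ be the length of the shortest spanner edge between different active clusters, and set
$$\Lambda_i=\max\{2\Lambda_{i-1},\,g_i\}.$$
The phase performs exact HAC merges for as long as the minimum linkage is less than $\Lambda_i$. Costs need not be monotone within a phase.

**Lemma 5.** *At the start of phase $i$, all earlier merges had cost less than $\Lambda_i$, and all pairs of active clusters have linkage at least $\Lambda_i/2$. The number of phases is $L=O(\min\{\log(n\Delta),\,n\log n\})$.*

*Proof.* The first assertion is immediate. All linkages are at least $\Lambda_{i-1}$, because the previous phase has ended. A spanner path between different clusters has length at least $g_i$, so all linkages are also at least $g_i/2$.

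The threshold starts at no less than the smallest distance in $P$, and it at least doubles in each phase. No linkage exceeds $n\operatorname{diam}(P)$. Hence $L=O(\log(n\Delta))$.

For the other bound, take the two clusters joined by the edge defining $g_i$. Both have diameter at most $(n-1)\Lambda_i$, so their linkage is at most $n^2\Lambda_i$. A merge therefore occurs within the next $O(\log n)$ phases. ∎

**The reach of a point.** Fix a phase with threshold $\Lambda$. For $j=0,\dots,\lfloor\log n\rfloor$, let $s_j=\Lambda/2^j$ and build *grid $j$* as follows. On each axis, cover the coordinates of $P$ greedily by disjoint half-open intervals of length $s_j$. The cells are the products of these intervals.

A ball of radius $O(s_j)$ meets $O(1)$ cells, which can be found by binary search. For each nonempty cell, store the clusters meeting it, with their point counts, in a search tree. All grids together take $O(n\log^2n)$ time to build.

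Let $C$ be the cluster of $p$ at the start of the phase. The *level* of $p$ is the largest $j$ such that the cells of grid $j$ meeting $\operatorname{Ball}(p,s_j)$ contain at least $2^j$ points of $C$. The value $j=0$ always qualifies. If $p$ has level $j$, then
$$|C\cap\operatorname{Ball}(p,s_j/2)|<2^{j+1}.\tag{4}$$
This follows from maximality, or from $2^{j+1}>n$ if $j=\lfloor\log n\rfloor$.

The *reach* of a level-$j$ point is $r(p)=\kappa s_j$, where $\kappa=2+\sqrt d$. It stays fixed during the phase. Balancing a radius against the mass it encloses in this way follows Mettu and Plaxton [6].

**Observation 2.** *If $\mathtt{Ch}(C,B)<\Lambda$ for active clusters $C\ne B$ at any time in the phase, then $\operatorname{dist}(p,B)<r(p)$ for every $p\in C$.*

Indeed, let $p$ have level $j$. Clusters only grow, so $C$ has $2^j$ points within distance $(1+\sqrt d)s_j$ of $p$. Their distances to $B$ sum to less than $\Lambda$, so one of these distances is less than $s_j$.

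**Building the table.** An *entry* is a pair $(p,B)$ such that $B$ is active, $p\notin B$ and $\operatorname{dist}(p,B)<r(p)$. Its *value* is $\operatorname{dist}(p,B)$. Let $m_i$ be the number of links made before phase $i$ that have length at least $\Lambda_i/(4n^3)$, and put $K_i=(1+m_i)^{1-1/d}$.

**Lemma 6.** *At the start of phase $i$ there are $\lesssim nK_i$ entries. They can be found, with their values, in time $\lesssim nK_i$.*

*Proof.* For each point $p$ of level $j$, scan the cells of grid $j$ that meet $\operatorname{Ball}(p,r(p))$. Use Lemma 4 to compute the distance from $p$ to each cluster listed there. This finds every entry. It suffices to show that the points of a single level $j$ make $\lesssim nK_i$ queries.

Write $s=s_j$ and fix a cell $Q$. Let $n_Q$ be the number of level-$j$ points in $Q$, and let $N_Q$ be the number of input points within distance $(2\kappa+1)s$ of $Q$. Then $\sum_Qn_Q\le n$ and $\sum_QN_Q=O(n)$.

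Every cluster queried from $Q$ has a point within distance $2\kappa s$ of $Q$. We divide the clusters having such a point into three types.

1. *Diameter at least $s/2$.* There are $\lesssim K_i$ of these by Lemmas 3 and 5, since $s/2\ge\Lambda/(2n)$.
2. *Diameter less than $s/2$, and fewer than $2^{j+1}$ points.* There are $O(1)$ of these by Lemma 5 and Observation 1, with $w=\Lambda/2$ and $k=2^{j+1}$.
3. *Diameter less than $s/2$, and at least $2^{j+1}$ points.* All their points are counted by $N_Q$, so there are at most $N_Q/2^{j+1}$ of these.

By (4), a level-$j$ point of $Q$ belongs to a cluster of type 1 or 2. Moreover, $Q$ is covered by $O(1)$ sets of diameter at most $s/2$. So (4) also shows that each cluster has $O(2^j)$ level-$j$ points in $Q$. Hence $n_Q\lesssim2^jK_i$.

Each point queries a given cluster $O(1)$ times. The number of queries from $Q$ is therefore
$$\lesssim\ n_Q\Big(K_i+\frac{N_Q}{2^j}\Big)\ \lesssim\ K_i(n_Q+N_Q).$$
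Summing over $Q$ completes the proof. ∎

**Merging.** For an ordered pair $(C,B)$, consider the entries $(p,B)$ with $p\in C$. If there are any, we keep a *record* of their number and the sum of their values. The pair is *complete* if the number equals $|C|$. In that case the sum is exactly $\mathtt{Ch}(C,B)$.

A heap holds the complete pairs, keyed by their sums. Entries, records and heap elements are indexed by cluster in search trees.

We merge small into large, as in graph-based HAC [7]. At the start of a phase, the *weight* of a cluster $X$ is $|X|$ plus the number of entries $(p,B)$ with $p\in X$ or $B=X$. Weights add under merges.

**Algorithm 1: Subquadratic Chamfer-linkage HAC**

```text
while more than one cluster is active:
    compute the next threshold Λ, the grids and the reaches
    build the entries, the records and the heap
    while the heap has a key less than Λ:
        Merge a pair of minimum key

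Merge(A, B):   // named so that weight(A) ≤ weight(B)
 1  remove all pairs (A,·), (B,·) and (·,A) from the heap
 2  discard entries (p,B) with p in A and (p,A) with p in B,
      and the records (A,B) and (B,A)
 3  for each remaining entry (p,A), where p lies in C:
        make it an entry (p,B), keeping the smaller value
          if both exist
        update record (C,B); if complete, insert or re-key it
    discard the records (·,A)
 4  relabel the points of A as points of B
    for each record (A,C):
        add it into record (B,C) and discard it
        if (B,C) is complete, insert it into the heap
 5  update the structure of Lemma 4
```

**Theorem 1.** *For every fixed $d\ge1$ and $\varepsilon>0$, Algorithm 1 computes the exact Chamfer-linkage dendrogram and its merge costs in $O(n^{2-1/d+\varepsilon})$ space and*
$$O\big(n^{2-1/d+\varepsilon}\cdot\min\{n,\log(2\Delta)\}^{1/d}\big)$$
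*expected time.*

*Proof.* By (1), the pair $(p,A\cup B)$ is an entry exactly when $p\notin A\cup B$ and at least one of $(p,A)$ and $(p,B)$ was an entry. Its value is the minimum of the values present. Thus steps 2 and 3 maintain the entries and the records $(C,A\cup B)$.

Counts and sums are additive in the first cluster, as in (2), so step 4 maintains the records $(A\cup B,C)$. Such a pair can be complete only if the record $(A,C)$ existed, so step 4 inserts every complete pair of this form. The heap therefore holds exactly the complete pairs, with their true Chamfer distances.

By Observation 2, every pair with $\mathtt{Ch}<\Lambda$ is complete. Hence each merge uses a global minimizer, and a phase ends exactly when no pair has linkage below $\Lambda$. This proves correctness.

For the running time, suppose a phase starts with $E$ entries, so that the total weight is at most $n+2E$. Charge each heap removal to the corresponding insertion. The remaining work in steps 1–4 is $O(\operatorname{weight}(A)\log n)$. A unit of weight lies on the lighter side $O(\log n)$ times, since the weight of its cluster at least doubles each time. The merges of the phase thus cost $O((n+E)\log^2n)$, apart from step 5.

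By Lemma 6, phase $i$ therefore takes time and space $\lesssim nK_i$, apart from the structure of Lemma 4. Since $K_i\le n^{1-1/d}$, the space bound follows.

A link of length $\ell$ is counted in $m_i$ only if $\ell<\Lambda_i\le4n^3\ell$, which holds for $O(\log n)$ phases. Together with $L=O(n\log n)$, this gives $\sum_i(1+m_i)=O(n\log n)$. By concavity,
$$\sum_{i=1}^LnK_i\ \le\ nL^{1/d}\Big(\sum_{i=1}^L(1+m_i)\Big)^{1-1/d}\ \lesssim\ n^{2-1/d}L^{1/d}.$$
Lemmas 4 and 5 now give the stated time. ∎

**Variants of Chamfer-linkage.** Everything preceding Algorithm 1 also holds when the merges follow $\mathtt{Ch}_S$. Only the heap changes. It now holds the unordered pairs that are complete in both directions, keyed by the total of the two sums. By Observation 2, these include every pair with $\mathtt{Ch}_S<\Lambda$.

At a merge, remove all heap pairs involving $A$ or $B$, and update the entries and records as before. Then test $\{A\cup B,C\}$ for insertion whenever there was a record $(A,C)$. No other pair involving $A\cup B$ can be complete in both directions. The charging argument is unchanged, and we obtain the following.

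**Theorem 2.** *The bounds of Theorem 1 also hold for exact HAC with $\mathtt{Ch}_S$.*

## 5 Lower Bounds

Throughout this section the linkage is $\mathtt{Ch}$.

### 5.1 Dependence on the dimension

In the Orthogonal Vectors problem (OV), we are given $U,V\subseteq\{0,1\}^D$, each of size at most $k$, and must decide whether some $u\in U$ and $v\in V$ are orthogonal. The OV hypothesis says that no algorithm does this in time $k^{2-\delta}\operatorname{poly}(D)$ for any $\delta>0$. On the word RAM, it follows from the Strong Exponential Time Hypothesis [8].

Fix $d\ge3$. We encode each vector as a comb-shaped point set and interleave the combs. HAC will first assemble the combs, and its next merge will solve OV.

**Encoding.** For $u\in U$, let $T(u)$ be the support of $(u,\mathbf1-u,\mathbf0)\in\{0,1\}^{3D}$. For $v\in V$, let $T(v)$ be the support of $(\mathbf1-v,\mathbf1,v)$. We treat $U$ and $V$ as disjoint labeled sets.

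The sets $T(u)$ are distinct and have size $D$. The sets $T(v)$ are distinct and have size $2D$. Thus the only possible containments are $T(u)\subseteq T(v)$, and these hold exactly for orthogonal pairs.

**The combs.** Put $w=\lceil(2k)^{1/(d-1)}\rceil$, $b=4dw$ and $H=32bD$. The *template* consists of the following integer points, padded with zeros to $d$ coordinates:

- the *spine* $(x,0,0)$, for $0\le x\le3DH$;
- for each $t=1,\dots,3D$, a *connector* $(tH,0,1)$ and a *tooth* $(tH,y,2)$, for $0\le y\le H$.

The pairs at distance 1 form a tree, which we root at the origin. All other pairs are at distance at least $\sqrt2$.

The comb of a vector $z$ consists of the spine and the connectors and teeth indexed by $T(z)$. It has at most $7DH$ points. Give each comb a distinct address $(a_2,\dots,a_d)\in\{0,\dots,w-1\}^{d-1}$, and translate it by $4(a_2,a_2,a_3,\dots,a_d)$.

Points of different combs are at distance at least 2. This is immediate if their addresses differ in one of $a_3,\dots,a_d$. If only $a_2$ differs, there are three cases:

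- If neither point is on a tooth, their second coordinates differ by at least 4.
- If neither is on a spine, their first coordinates differ by at least 4, because $H\ge4w$.
- If one is on a spine and the other on a tooth, their third coordinates differ by 2.

The total number of points is $n=O(k^{d/(d-1)}D^2)$. Finally, keep each root fixed and stretch every tree edge entering depth $i$, along its own direction, to length $1+i/(10n^2)$. (A path with slowly increasing gaps is used in [2] to illustrate dependencies between merges.)

Each point moves by at most $0.1$. Tree edges now have length at most $1.1$, and all other pairs are at distance more than $1.2$. Every point is within distance $b$ of its position in the untranslated template.

**Theorem 3.** *Fix $d\ge3$ and $\varepsilon>0$. Suppose a Chamfer-linkage dendrogram of $n$ points in $\mathbb R^d$ with $O(\log n)$-bit integer coordinates can be computed in time $O(n^{2-2/d-\varepsilon})$. Then OV can be solved, in the same model, in time $k^{2-\delta}\operatorname{poly}(D)$ for some $\delta>0$.*

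*Proof.* We first show that every run assembles all the combs before it merges two of them. The invariant is that each comb consists of one cluster forming a subtree that contains the root, together with singletons.

Suppose some comb is unfinished. Over all combs, consider any shortest tree edge whose ends lie in different clusters. Its lower end is a singleton. Its upper end is in the root cluster, since otherwise the parent edge would be a shorter choice. The Chamfer distance from that singleton to the root cluster is the length of the edge.

Every Chamfer distance is at least the distance between the two clusters involved. So every minimizing pair is joined by such a shortest edge, and merging it preserves the invariant.

Now let $A$ and $B$ be finished combs. If every tooth index of $A$ is present in $B$, then
$$\mathtt{Ch}(A,B)\le2b|A|\le14bDH.$$
Otherwise, take a tooth $t$ of $A$ that is absent from $B$. In the template, the point $(tH,y,2)$ is at distance at least $y$ from every point outside that tooth. Hence
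$$\mathtt{Ch}(A,B)\ge\sum_{y=1}^H(y-2b)>\frac{H^2}2-2bH\ge14bDH.$$

Consequently, if an orthogonal pair exists, the next merge joins the combs of an orthogonal pair. To solve OV, it suffices to test the at most $k$ pairs of combs that are siblings in the dendrogram.

Scaling by $10n^2$ gives integer coordinates with $O(\log n)$ bits. Building the instance and reading the answer take time $k^{3/2}\operatorname{poly}(D,\log k)$. Since $(2-2/d)\cdot d/(d-1)=2$, the clustering takes time $k^{2-\varepsilon d/(d-1)}\operatorname{poly}(D)$. ∎

### 5.2 Dependence on the spread

When the spread is large, many merge costs can each be a sum of $\Omega(n)$ independent square roots. The resulting bound is unconditional. It concerns real-RAM programs with rational constants that output the merge costs, as Algorithm 1 does.

**Theorem 4.** *Let $d\ge2$. There is a constant $c>0$ such that, for every integer $t$ with $1\le t\le cn/\log n$, some $n$-point input with $\log\Delta=O(t\log n)$ requires at least $tn/2$ square-root operations to output its merge costs.*

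*Proof.* Let $M=\lceil\log_{3/2}(5n)\rceil+1$. On the first axis, place $t$ *blocks*
$$x_{i,h}=X_i(3/2)^h\quad(0\le h\le M),\qquad X_1=100n,\quad X_{i+1}=100n\,x_{i,M}.$$
Space the remaining points, called the *core*, evenly in $[0,1]$. For small $c$, the core has at least $n/2$ points. The spread is as stated.

Any two clusters made of points preceding block $i$ have linkage at most $X_i/100$. Each point of block $i$ or a later block is at distance at least $X_i/2$ from every other point. So the preceding points form a single cluster $C$ before any point from block $i$ onward is merged.

Suppose next that $C$ and $B=\{x_{i,0},\dots,x_{i,h}\}$ are active, where $h<M$, and that all later points are singletons. Write $x=x_{i,h}$. The next point has Chamfer distance $x/2$ to $B$. All other pairs of clusters, except $\{B,C\}$, are at distance at least $3x/4$. Also $\mathtt{Ch}(B,C)\ge0.99x$.

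Thus either $B$ merges with the next point, or $C$ and $B$ merge at cost $\mathtt{Ch}(C,B)$. The latter happens for some $h<M$, because $\mathtt{Ch}(C,B)\le nX_i\le x_{i,M-1}/5$. Its cost contains, for every core point, a distance from that point to block $i$. In total, the merge costs contain at least $tn/2$ distances between different pairs of points.

Every comparison that forces these merges has constant-factor slack. We may therefore perturb the points slightly so that all coordinates are algebraically independent over $\mathbb Q$. Let $F$ be the field they generate.

For $d\ge2$, the squared pairwise distances are pairwise non-proportional irreducible polynomials over $\mathbb Q$ in the coordinates. No nonempty product of distinct ones is a square in $F$. Hence any $q$ of the distances generate an extension of degree $2^q$, whose Galois group consists of all sign changes.

A merge cost is a sum of distinct positive distances, so a sign change that fixes it must fix each of its terms. By the Galois correspondence, the field generated over $F$ by the costs contains all these terms. Its degree is therefore at least $2^{tn/2}$. A computation with $q$ square roots stays inside an extension of degree at most $2^q$, so $q\ge tn/2$. ∎

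## 6 Related Work on HAC

The closest work is that of Gowda et al. [1], whose algorithms apply to an arbitrary metric. To our knowledge, theirs were the best bounds for Chamfer-linkage in every dimension. Eppstein's dynamic closest-pair structures [9] handle general linkage functions, but spend at least linear time per merge.

Approximation permits subquadratic algorithms for Ward's, average and centroid linkage [10, 11]. In low dimensions, Bateni et al. [2] combine packing with geometrically increasing thresholds to obtain parallel approximation algorithms for centroid and Ward's linkage. We share these two general ideas. Their framework requires each cluster to have few close neighbors. Lemma 3 instead bounds crowding through the history of the merges.

A separate line of work approximates the Chamfer distance between two given sets in near-linear time [12, 13]. Those results concern a single pair of sets and do not give the exact minimizers needed here. On the hardness side, Saha, Xu and Ye [14] prove conditional quadratic lower bounds for bichromatic closest pair and related problems in superconstant dimension. Theorem 3 uses the shapes of clusters to obtain an explicit exponent already in three dimensions.

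## 7 Conclusion

In every fixed dimension, exact Chamfer-linkage HAC needs only subquadratic space, and it needs only subquadratic time unless the spread is nearly exponential. For polynomial spread and $d\ge3$, the optimal time exponent lies between $2-2/d$ and $2-1/d$, assuming the OV hypothesis.

Closing this gap remains open, as does obtaining near-linear time in the plane. Our proof does not cover the normalized variants of [1], for which Observation 2 fails. The packing constants also grow rapidly with $d$ and $1/\varepsilon$, and we have not evaluated the algorithm experimentally.
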